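# One Stage Solve per Period: Near-Optimal Regret for Stationary Stochastic Linear Programs with Penalized Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CUPPS algorithm of Chen and Powell moves only forward in time and solves one linear program per stage. We ask what this budget achieves when the forward pass is the actual operation of a system and is never repeated. We consider stationary, undiscounted problems with bounded data and independent right-hand sides, whose $d$ linking constraints may be violated at a linear penalty.

For fixed $d\ge2$ and a known distribution, a variant of CUPPS that implements every solution it computes has expected regret $O(T^{d/(d+2)})$ over $T$ periods, with an extra logarithm when $d=2$. If stage problems may be solved at simulated right-hand sides and stored solutions may be combined, then the best worst-case regret obtainable through the solver is $T^{\max\{1/2,\,1-2/d\}}$, up to logarithmic factors. This holds for every fixed $d$ when the distribution is unknown, and for $d\ge4$ when it is known. The upper bound comes from a method that reaches expected error $\epsilon$ in average cost with $\tilde O(\epsilon^{-\max\{2,d/2\}})$ stage solves, with no factor for the horizon. Its auxiliary work is polynomial for fixed $d$.

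**Keywords:** Multistage stochastic programming; Cutting plane; Partial sampling; Average cost; Regret

## 1 Introduction

Reservoirs, inventories and vehicle fleets are often operated by solving the same large linear program in every period. Its right-hand side consists of resources carried over and a random arrival. Its objective includes cuts that represent the future. Methods for producing these cuts fall into two groups.

Finite-horizon methods pass through the stages many times. They include stochastic dual dynamic programming (SDDP) [13] and the cutting-plane and partial-sampling (CUPPS) algorithm of Chen and Powell [5]; see Philpott and Guan [14] for convergence. Lan [11] and Zhang and Sun [18] give complexity bounds, and Leclère [12] proves a bound for SDDP that is polynomial in the horizon.

Infinite-horizon methods, such as those of Shapiro and Ding [17] and Ju and Lan [10], share cuts among stages and rely on discounting. In the upper bounds of [10, 11, 18], the exponent of $1/\epsilon$ is the dimension of the state. These bounds also grow with the horizon, or as the discount factor approaches one.

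CUPPS is unusual in having no backward pass. At each stage it solves one problem, for the current state and outcome, and it forms a cut from stored dual solutions. An operator would have to solve this problem anyway. This suggests a question: *can a single forward pass control a system nearly optimally, and what is the least regret possible with one stage solve per period?* Learning while acting greedily is the idea of real-time dynamic programming [2], whose regret on finite episodic models is bounded by Efroni et al. [8]. We know of no answer for undiscounted stochastic linear programs without restarts.

We make the following assumptions.

(A1) The random vectors of different periods are independent and have a common, finitely supported distribution.

(A2) All other data are deterministic and the same in every period.

(A3) The random vector and the previous decision enter only the right-hand sides of $d$ linking constraints. These constraints may be violated at a linear penalty.

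(A4) The remaining constraints define a nonempty polytope, of arbitrary dimension.

Our results are as follows. No bound depends on the number of outcomes or on the size of the stage problem.

a) For $d\ge2$ and a known distribution, CUPPS with a target cost subtracted from each cut has regret $O(T^{d/(d+2)})$, times $\log T$ if $d=2$ (Theorem 5.1).

b) A method using dual pools of random size finds a policy with expected error $\epsilon$ in average cost from $\tilde O(\epsilon^{-\max\{2,d/2\}})$ stage solves (Theorem 5.3).

c) Run at one simulated stage solve per period, this method has regret $O(T^{\max\{1/2,1-2/d\}}\log^3T)$, without knowledge of the distribution (Theorem 5.4).

d) This exponent is optimal among controllers that see the stage problem only through a fixed number of solves per period. For $d\ge4$, it remains optimal when the distribution is known (Theorem 5.5).

The main contribution is the matching pair c) and d). When the state has dimension $d\ge4$, item b) halves the accuracy exponent of the bounds cited above and removes the horizon. It needs no discounting or mixing assumption. The main restriction is the penalty in (A3), which bounds the dual prices and excludes irreversible mistakes. Also, the second method uses auxiliary linear programs that we do not count as stage solves. Their size is polynomial in $T$, with a degree that depends on $d$.

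Section 2 gives the model and the core idea, and Section 3 the algorithms. Section 4 contains preliminary results, Section 5 proves the theorems, and Section 6 concludes.

## 2 Core Idea and Comparison

Let $X$ be the polytope in (A4), and let $p$ be the distribution in (A1). In period $t$, we observe $\omega_t\sim p$ and choose $x_t\in X$. With $Bx_0=0$, the problem is

$$V_T=\min\ E\sum_{t=1}^T\big(c\cdot x_t+\|Ax_t+Bx_{t-1}-\omega_t\|_1\big),$$

where the minimum is over all nonanticipative policies. The *regret* of a controller is its expected cost minus $V_T$.

Put $S=[-1,1]^d$ and $R=[-2,2]^d$. A decision matters only through the triple $(a,y,\gamma)=(Ax,-Bx,c\cdot x)$, and $y$ is the next *state*. Let $K$ be the polytope of these triples. After scaling, we may assume

$$K\subset R\times S\times[-1,1],\qquad \omega_t\in S .$$

We use the following notation:

- $\mathcal F$ is the set of convex functions on $\mathbb R^d$ that vanish at $0$ and have all subgradients in $[-1,1]^d$.
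- $\langle F,\nu\rangle=\int F\,d\nu$, and $\delta_s$ is the unit mass at $s$.
- $|\cdot|$ is the Euclidean norm, and $\log$ has base 2.
- $\kappa=\min\{1/2,\,2/d\}$ and $\epsilon_N=N^{-\kappa}\log^2N$.
- $\Gamma=R\cap N^{-1}\mathbb Z^d$, for the integer $N\ge2$ in use.
- $C$ is a positive constant that depends only on $d$ and may change from line to line.

For a right-hand side $b$ and a future cost $F$, the approximated problem is

$$[\mathbf{AP}(b,F)]\qquad G_F(b)=\min_{(a,y,\gamma)\in K}\ \gamma+\|a-b\|_1+F(y).$$

The function $G_F$ belongs to $\mathcal F$ up to an additive constant. The Bellman operator is

$$\mathcal TF(s)=E_{\omega\sim p}\,G_F(s+\omega).$$

A *stage solve* takes $b\in R$ and a convex polyhedral $F$. It returns an optimal triple and optimal multipliers for the linking constraints and the cuts. The answer is a fixed function of the input. The linking multiplier $\pi$ is a subgradient of $G_F$ at $b$. We call the minorant $G_F(b)+\pi\cdot(\,\cdot-b)$ its *dual plane*.

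A *one-solve controller* has no other access to $K$. In each period, it observes $\omega_t$, makes at most one stage solve, and implements a convex combination of the solutions returned so far. It may randomize.

We describe the idea informally. CUPPS keeps a pool of dual planes. If $P$ is their maximum, its cut is a tangent of $s\mapsto E\,P(s+\omega)$. Approximating a convex function within $\epsilon$ takes about $\epsilon^{-d/2}$ planes. Without discounting, values may have to pass through $1/\epsilon$ successive levels, and each level may need new planes. Our first algorithm pays this product, $\epsilon^{-d/2-1}$, as does the usual analysis of value iteration.

The second algorithm avoids the product. It treats the average cost as the value of a game with payoff $\mathcal TF(s)-F(s)$, in which one player chooses $F$ and the other chooses $s$. Such games are used for finite Markov decision processes, for example by Jin and Sidford [9]. The second player needs an estimate of the whole function $\mathcal TF$ in every round, although $F$ keeps changing. We obtain it from a pool whose size is usually small and occasionally large, using the randomized telescoping device of Rhee and Glynn [15].

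The property on which CUPPS is built makes this work: a pool gives a lower bound at *every* state. It therefore needs to be accurate only under the distribution currently being played.

## 3 The Algorithms

The first algorithm assumes that $p$ is known and $d\ge2$. Its work in one period is that of one stage of CUPPS.

**The Forward Algorithm**

**Step 0:** Set $r=0$ and $\underline\lambda=-1$.

**Step 1:** Begin a new *run* from the current state. Set the target $\lambda'=\underline\lambda+2^{-r}$, the cut model $F\equiv0$, and the pool $P\equiv-1$.

**Step 2:** At state $s$, observe $\omega$, solve $[\mathbf{AP}(s+\omega,F)]$, and implement the solution. Add its dual plane to $P$. For each outcome $\omega'$, select a plane $\ell_{\omega'}$ of $P$ that is largest at $s+\omega'$. Add to $F$ the cut

$$s'\mapsto\sum_{\omega'}p(\omega')\,\ell_{\omega'}(s'+\omega')-\lambda'.$$

**Step 3:** If this cut exceeds $2d$ at $s$, set $\underline\lambda=\lambda'$ and go to Step 1. Otherwise, if the run has lasted $\lceil2^{r(d+2)/2}\rceil$ periods, increase $r$ by one and go to Step 1. Otherwise go to Step 2.

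The second algorithm takes $N=2^J$ observed outcomes, with empirical distribution $\hat p$. It uses the forecaster constructed in Lemma 4.5.

**The Random-Pool Algorithm**

**Step 0:** Let $\mu_1$ be uniform on $\Gamma\cap S$, and put $\eta=N^{\kappa-1}/J$. Perform Steps 1–3 for $i=1,\dots,N$.

**Step 1:** Obtain a polyhedral function $F_i\in\mathcal F$ from the forecaster.

**Step 2:** Draw $l_i\in\{0,\dots,J\}$ with $\Pr(l_i\ge l)=2^{-l}$. Draw $2^{l_i}$ independent pairs $(s,\omega)$ from $\mu_i\times\hat p$, and solve $[\mathbf{AP}(s+\omega,F_i)]$ for each. For the first pair, denote the state by $s_i$, the right-hand side by $b_i$, and the solution by $(a_i,y_i,\gamma_i)$.

**Step 3:** Let $P_l$ be the maximum of the first $2^l$ dual planes of this round, and let $Q_l(s)=E_{\omega\sim\hat p}P_l(s+\omega)$. Set

$$L_i=11d+Q_0-F_i+\sum_{l=1}^{l_i}2^l(Q_l-Q_{l-1}),\qquad \mu_{i+1}\propto\mu_i\,e^{-\eta L_i}.\tag{1}$$

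Give the forecaster the measure $\delta_{y_i}-\delta_{s_i}$.

**Step 4:** Let $\hat K$ be the convex hull of the triples $(a_i,y_i,\gamma_i)$. Apply Lemma 4.1(d) to the data $(\hat K,\hat p)$, obtaining a function $\hat F$. Return the policy that, at right-hand side $b$, minimizes $\gamma+\|a-b\|_1+\hat F(y)$ over $\hat K$.

If $(2J+2)N$ stage solves are used before the last round is complete, the algorithm goes directly to Step 4 with the triples it has. The returned policy needs no stage solves.

To obtain a one-solve controller, divide time into epochs $J=0,1,\dots$ of length $(2J+2)2^J$. In epoch $J\ge1$, run the algorithm on the first $2^J$ observed outcomes, making one solve per period. Use the resulting policy in epoch $J+1$. In epochs 0 and 1, repeat the solution of a solve made in the first period. We call this the *random-pool controller*.

## 4 Preliminary Results

The first lemma collects standard facts about average cost.

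**Lemma 4.1** *(a) There are $h\in\mathcal F$ and $\lambda\in[-1,1+4d]$ such that $\mathcal Th=h+\lambda$ on $S$ and $|V_T-T\lambda|\le d$.*

*(b) Every continuous $F$ satisfies $\min_S(\mathcal TF-F)\le\lambda$.*

*(c) There is a distribution $\mu^*$ on $\Gamma\cap S$ such that $\langle\mathcal TF-F,\mu^*\rangle\le\lambda+C/N$ for all $F\in\mathcal F$.*

*(d) Suppose $K$ is the convex hull of at most $N$ given points and $p$ has at most $N$ atoms. Then $N^C$ linear programs of size $N^C$ suffice to find a polyhedral $F\in\mathcal F$ with $\mathcal TF-F\le\lambda+C/N$ on $S$.*

**Proof:** The operator $\mathcal T$ is monotone and concave, and it commutes with adding constants. For $0<\theta<1$, the contraction $\theta\mathcal T$ has a fixed point $F_\theta$. The function $\mathcal TF_\theta-F_\theta=(1-\theta)\mathcal TF_\theta$ has oscillation at most $2d(1-\theta)$ on $S$. A subsequential limit of $F_\theta-F_\theta(0)$ as $\theta\to1$ gives $h$ and $\lambda$. Since $|h|\le d$ on $S$ and $V_T=(\mathcal T^T0)(0)$, we have $|V_T-T\lambda|\le d$. Period costs lie in $[-1,1+4d]$, so $\lambda$ does too.

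For (b), evaluate at a maximizer of $F-h$ on $S$. For $F\in\mathcal F$, rounding that point to $\Gamma$ costs $C/N$. The minimax theorem then gives (c).

For (d), take $\theta=1-1/N$. By (b) and the oscillation bound, $\mathcal TF_\theta-F_\theta\le\lambda+2d/N$. Iterate $\theta\mathcal T$ from zero, replacing each iterate by the maximum of its tangents on a grid of mesh $N^{-2}$. After $CN\log N$ steps, the result is within $C/N$ of $F_\theta$ on $S$. Subtract its value at $0$. ∎

The next two lemmas parametrize a convex function by the sum of a point and a subgradient, as in Dudley's approximation of convex bodies [7].

**Lemma 4.2** *Let $g_1\le\dots\le g_{n+1}$ belong to $\mathcal F$ up to additive constants, with $|g_t(0)|\le C$. For any $z_1,\dots,z_n\in R$,*

$$\sum_{t=1}^n(g_{t+1}-g_t)(z_t)\le Cn^{d/(d+2)}.$$

**Proof:** Let $e_t$ be the $t$-th summand, and put $Mg(w)=\min_z\{g(z)+|z-w|^2/2\}$. Take $\xi\in\partial g_{t+1}(z_t)$. For every $v$,

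$$Mg_{t+1}(z_t+\xi+v)\ge g_{t+1}(z_t)+\tfrac12|\xi|^2+\xi\cdot v,$$

$$Mg_t(z_t+\xi+v)\le g_t(z_t)+\tfrac12|\xi+v|^2.$$

Thus the nonnegative function $Mg_{t+1}-Mg_t$ is at least $e_t/2$ on a ball of radius $\sqrt{e_t}$. All these balls lie in a fixed cube. Integrating over that cube and telescoping gives $\sum_te_t^{1+d/2}\le C$. Hölder's inequality completes the proof. ∎

**Lemma 4.3** *Fix $F$. Let $b_0,\dots,b_k$ be independent, with any common distribution on $R$, and let $P$ be the maximum of the dual planes at $b_1,\dots,b_k$. Then*

$$E\big(G_F(b_0)-P(b_0)\big)^2\le Ck^{-2\kappa}\log(2k).$$

**Proof:** Let $\pi_j$ be the multiplier at $b_j$, and put $w_j=b_j+\pi_j$. For every $j\ge1$, the error $e=G_F(b_0)-P(b_0)$ satisfies

$$0\le e\le(\pi_0-\pi_j)\cdot(b_0-b_j)\le|w_0-w_j|^2/4.$$

For $0<u\le C$, partition $[-3,3]^d$ into at most $Cu^{-d/2}$ sets of diameter at most $2\sqrt u$. If $e>u$, then $w_0$ is alone in its set. A set of probability $q$ contributes $q(1-q)^k\le1/k$ to this event. Hence $\Pr(e>u)\le\min\{1,Cu^{-d/2}/k\}$. Multiply by $2u$ and integrate over $(0,C)$. ∎

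We next construct the forecaster. Without a bound on work, its rate would follow from the entropy estimate of Bronshtein [3] and the chaining method of Cesa-Bianchi and Lugosi [4]. To obtain polynomial work, we use a hierarchy of Macbeath regions, adapting a construction of Arya, da Fonseca and Mount [1].

**Lemma 4.4** *One can list, in $N^C$ operations, a family $\Phi$ of functions from $\Gamma$ to $[-1,1]$ with the following property. For each $F\in\mathcal F$, there are subfamilies $\Phi_0,\Phi_1,\dots$ and coefficients $0<u_{l\phi}\le C2^{-l}$ such that*

*(i) $|\Phi_l|\le C2^{ld/2}$;*

*(ii) at each point, at most $d+1$ members of $\Phi_l$ are nonzero;*

*(iii) $\big|F-\sum_{l\le k}\sum_{\phi\in\Phi_l}u_{l\phi}\phi\big|\le2^{-k}$ on $\Gamma$, for every $k\ge0$.*

**Proof:** Put $f=F+|\cdot|^2/2$ and

$$\Sigma_\tau(x)=\{u:\ f(x+u)+f(x-u)-2f(x)\le\tau\}.$$

This is a symmetric convex body of radius at most $\sqrt\tau$, and $\frac12\Sigma_\tau\subset\Sigma_{\tau/2}\subset\Sigma_\tau$. On $x+\Sigma_\tau(x)$, both $f$ and $F$ are within $\tau$ of any of their tangents at $x$.

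It follows that, for $u,v\in\frac12\Sigma_\tau(x)$, the second difference of $f$ at $x+v$ in direction $u$ is at most $2\tau$. Hence $\frac14\Sigma_\tau(x)\subset\Sigma_\tau(x+v)$. Applying this in both directions gives

$$\tfrac14\Sigma_\tau(x)\subset\Sigma_\tau(x+v)\subset4\Sigma_\tau(x)\qquad\text{for }v\in\tfrac18\Sigma_\tau(x).\tag{2}$$

We claim that, for $\tau\le1$,

$$\int_{[-3,3]^d}\frac{dx}{\operatorname{vol}\Sigma_\tau(x)}\le C\tau^{-d/2}.\tag{3}$$

Let $W=W(x)$ be the $\tau$-subdifferential of $f$ at $x$. Take $\xi\in\partial f(x)$ and put $D(u)=f(x+u)-f(x)-\xi\cdot u$. The support function of $W-\xi$ at $u$ is $\inf_{t>0}(D(tu)+\tau)/t$ [16, Section 23]. On the boundary of $\Sigma_\tau(x)$, we have $D(u)+D(-u)=\tau$. Considering $t\le1$ and $t\ge1$ separately shows that the infimum is then at least $D(u)$. So the support function of $W-W$ is at least $\tau$ on this boundary, and $\tau(W-W)^\circ\subset\Sigma_\tau(x)$, where $\circ$ denotes the polar. John's ellipsoid theorem now gives

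$$1/\operatorname{vol}\Sigma_\tau(x)\le C\tau^{-d}\operatorname{vol}W(x).$$

Consider the pairs $(x,\pi)$ with $x\in[-3,3]^d$ and $\pi\in W(x)$. The sum $x+\pi$ is bounded. Two such pairs satisfy $(\pi-\pi')\cdot(x-x')\ge-2\tau$, so equal sums imply $|x-x'|^2\le2\tau$. The set of pairs therefore has volume at most $C\tau^{d/2}$. This proves (3).

At level $l$, put $\tau=2^{-l}$. Choose a maximal ordered family of centers $x\in R$ for which the sets $x+\frac1{300}\Sigma_\tau(x)$ are disjoint. By (2) and (3), there are at most $C2^{ld/2}$ centers. By (2) and maximality, the sets $x+\frac1{16}\Sigma_\tau(x)$ cover $R$. Enclose each in a polytope with at most $C$ facets, contained in $x+\frac18\Sigma_\tau(x)$.

If two polytopes of equal or adjacent levels meet, their bodies $\Sigma$ agree within a factor of 32, by (2). Comparing volumes shows that each polytope meets at most $C$ others of these levels.

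Define $F^l$ at each point of $\Gamma$ by the tangent of $F$ at the center of the first level-$l$ polytope containing that point. Put $F^{-1}=0$. Then $|F-F^l|\le2^{-l}$ for $l\ge0$. Partition $\Gamma$ according to the first polytopes at levels $l$ and $l-1$, using only level 0 when $l=0$. There are at most $C2^{ld/2}$ cells. On each, $F^l-F^{l-1}$ is affine and bounded by $C2^{-l}$.

Each cell is cut from $\Gamma$ by a Boolean combination of at most $C$ halfspaces. All subsets of this kind can be listed in $N^C$ operations. In each such subset, choose a simplex of largest volume within its affine hull. Its barycentric coordinates lie in $[-1,1]$ on the subset. Let $\Phi$ consist of these coordinate functions, extended by zero, and their negatives. Expanding $F^l-F^{l-1}$ in these coordinates on each cell proves the lemma. ∎

The multiplicative bets and the projection step in the next proof follow Cutkosky and Orabona [6].

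**Lemma 4.5** *Let each of $\nu_1,\dots,\nu_N$ be a difference of two probability measures on $R$. There is a deterministic rule, the forecaster, that chooses a polyhedral $F_i\in\mathcal F$ from $\nu_1,\dots,\nu_{i-1}$ so that, for every such sequence,*

$$\sup_{F\in\mathcal F}\sum_{i=1}^N\langle F-F_i,\nu_i\rangle\le CN\epsilon_N.\tag{4}$$

*Apart from reading the measures, it uses $N^C$ operations and linear programs of size $N^C$.*

**Proof:** Rounding the measures to $\Gamma$ changes (4) by at most $C$, so assume they are supported there. Use the levels $0\le l\le k=\lfloor(2/d)\log N\rfloor$, and put $\beta_l=\frac18(2^{ld/2}/N)^{1/2}\le\frac18$. Start with equal weights $w_{l\phi}$, $\phi\in\Phi$, of total one.

In round $i$, form $H_i=\sum_{l,\phi}\beta_lw_{l\phi}\phi$. Choose $F_i\in\mathcal F$ nearest to $H_i$ in the maximum norm on $\Gamma$. This is a linear program in the values and slopes at the grid points, and $F_i$ is the maximum of the resulting planes. Its dual gives a signed measure $\zeta_i$, of total variation at most one, such that

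$$\langle H_i-F,\zeta_i\rangle\ge\max_\Gamma|H_i-F_i|\qquad\text{for all }F\in\mathcal F.$$

Put $\tilde\nu_i=\nu_i-2\zeta_i$. It has total variation at most 4, and

$$\langle F-F_i,\nu_i\rangle\le\langle F-H_i,\tilde\nu_i\rangle.\tag{5}$$

Multiply each $w_{l\phi}$ by $1+\beta_l\langle\phi,\tilde\nu_i\rangle$.

The final weights satisfy $\sum_i\langle H_i,\tilde\nu_i\rangle=\sum_{l,\phi}w_{l\phi}-1$. Expand a given $F$ by Lemma 4.4. We use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $w\ge r\ln(w/r)$ with $r=u_{l\phi}/\beta_l$. For $\phi\in\Phi_l$, these give

$$w_{l\phi}\ge u_{l\phi}\Big(\sum_i\langle\phi,\tilde\nu_i\rangle-\beta_l\sum_i\langle\phi,\tilde\nu_i\rangle^2-\frac{C\log N}{\beta_l}\Big).$$

By (ii), $\sum_{\phi\in\Phi_l}\langle\phi,\tilde\nu_i\rangle^2\le C$. All other weights are positive. By (i), (iii) and (5), the sum in (4) is therefore at most

$$C+4N2^{-k}+C\sum_{l\le k}2^{-l}\Big(\beta_lN+\frac{2^{ld/2}\log N}{\beta_l}\Big).$$

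The $l$-th summand is at most $C2^{l(d/4-1)}\sqrt N\log N\le CN^{1-\kappa}\log N$. Also $N2^{-k}\le2N^{1-\kappa}$. This proves (4). ∎

**Remark 4.6** If the $\nu_i$ are martingale differences, then $E\langle F_i,\nu_i\rangle=0$. Hence

$$E\sup_{F\in\mathcal F}\sum_{i=1}^N\langle F,\nu_i\rangle\le CN\epsilon_N.$$

## 5 Long-Run Behavior of the Algorithms

We first treat the Forward Algorithm. Lemma 5.2 then supplies the main estimate for the Random-Pool Algorithm, and Theorem 5.5 gives the lower bounds. Throughout, $T\ge2$.

**Theorem 5.1** *Under (A1)–(A4), with $p$ known, the Forward Algorithm has regret at most $CT^{d/(d+2)}$ for $d\ge3$, and at most $C\sqrt T\log T$ for $d=2$. On every sample path, $\underline\lambda\le\lambda$.*

**Proof:** Put $h'=h-\min_Sh$, so that $0\le h'\le2d$ on $S$. Suppose a run has target $\lambda'\ge\lambda$. Initially, $F\le h'$ on $S$ and $P\le G_{h'}$. Both inequalities persist: a new dual plane lies below $G_F\le G_{h'}$, and a new cut lies below $\mathcal Th'-\lambda'\le h'$. No cut in this run can exceed $2d$ on $S$. Hence $\underline\lambda\le\lambda$ always, and $\lambda'\le\lambda+2^{-r}$.

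Now consider any run, of length $n$, stopping it at period $T$ if necessary. Number its periods from 1. Let $F_t$ and $P_t$ be the models at the start of period $t$, with $F_0=0$. Let $y_{t-1}$ be the state and $b_t=y_{t-1}+\omega_t$. Define

$$m_t=P_t(b_t)-E_\omega P_t(y_{t-1}+\omega).$$

The period cost is $G_{F_t}(b_t)-F_t(y_t)\le P_{t+1}(b_t)-F_t(y_t)$. The new cut ensures that $E_\omega P_t(y_{t-1}+\omega)\le\lambda'+F_{t+1}(y_{t-1})$. The period cost is thus at most

$$\lambda'+m_t+\big[F_{t-1}(y_{t-1})-F_t(y_t)\big]+(P_{t+1}-P_t)(b_t)+(F_{t+1}-F_{t-1})(y_{t-1}).$$

The bracketed terms have a nonpositive sum. By Step 3, $0\le F_t\le4d$ on $S$ for $t\le n$. It follows that all models of the run, including the last, are bounded by $C$ at the origin. Apply Lemma 4.2 to $(P_t)$ and to the even and odd subsequences of $(F_t)$. The cost of the run minus $n\lambda$ is at most

$$n(\lambda'-\lambda)+Cn^{d/(d+2)}+\sum_tm_t.\tag{6}$$

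Over all $T$ periods, the terms $m_t$ have total expectation zero. To bound the other terms, fix $r$ and put $\Delta=2^{-r}$. The targets used with this $r$ are spaced $\Delta$ apart. At most two exceed $\lambda-\Delta$, and each contributes at most $C\Delta^{-d/2}$ to (6). For each integer $1\le j\le C/\Delta$, at most one target has $j\Delta\le\lambda-\lambda'<(j+1)\Delta$. Its contribution is at most

$$\sup_{n\ge0}\big(Cn^{d/(d+2)}-j\Delta n\big)\le C(j\Delta)^{-d/2}.$$

The total for this $r$ is at most $C2^{rd/2}$, with an extra factor $r+1$ if $d=2$. Only values with $2^{r(d+2)/2}\le CT$ are reached. Sum over $r$ and use Lemma 4.1(a). ∎

Write $\lambda(K',p')$ for the average cost in Lemma 4.1 with data $(K',p')$.

**Lemma 5.2** *For any fixed $\hat p$, the Random-Pool Algorithm satisfies*

$$E\,\lambda(\hat K,\hat p)\le\lambda(K,\hat p)+C\epsilon_N.$$

**Proof:** In this proof, $\mathcal T$ and $\lambda$ refer to $(K,\hat p)$. The independent variables $2^{l_i}/N$ lie in $[0,1]$, and their sum has mean $J/2+1$. The probability that this sum exceeds $2J+2$ is at most

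$$\exp\big((e-1)(J/2+1)-2J-2\big)\le1/N.$$

We may therefore ignore the limit on solves, at a cost of $C/N$.

Condition on the history before round $i$. For the analysis, draw all $N$ pairs of that round, so that $Q_0,\dots,Q_J$ are defined independently of $l_i$. Dual planes are minorants, so

$$Q_0\le Q_1\le\dots\le Q_J\le\mathcal TF_i.\tag{7}$$

Also $|Q_0-F_i|\le11d$ on $S$, so $L_i\ge0$. Jensen's inequality and Lemma 4.3 give

$$E\big\langle(\mathcal TF_i-Q_l)^2,\mu_i\big\rangle\le C(l+1)2^{-2\kappa l}.\tag{8}$$

Averaging (1) over $l_i$ gives $11d+Q_J-F_i$. Take $\mu^*$ from Lemma 4.1(c). By (7) and (8), respectively,

$$E\langle L_i,\mu^*\rangle\le11d+\lambda+C/N,$$

$$E\langle L_i,\mu_i\rangle\ge11d+\langle\mathcal TF_i-F_i,\mu_i\rangle-C\epsilon_N.$$

The $l$-th term of the sum in (1) is present with probability $2^{-l}$. The Cauchy–Schwarz inequality, with (7) and (8), yields

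$$E\langle L_i^2,\mu_i\rangle\le CJ\Big(1+\sum_{l=1}^Jl\,2^{(1-2\kappa)l}\Big)\le CJ^3N^{1-2\kappa}.$$

Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the update in (1) satisfies the usual exponential-weights inequality

$$\sum_i\langle L_i,\mu_i-\mu^*\rangle\le\frac{\ln|\Gamma|}{\eta}+\frac\eta2\sum_i\langle L_i^2,\mu_i\rangle.$$

By the choice of $\eta$, the right side has expectation at most $CN\epsilon_N$. The first pair of round $i$ has distribution $\mu_i\times\hat p$. Combining these estimates, we obtain

$$E\sum_i\big[G_{F_i}(b_i)-F_i(s_i)\big]=E\sum_i\langle\mathcal TF_i-F_i,\mu_i\rangle\le N\lambda+CN\epsilon_N.\tag{9}$$

Now let $(\hat h,\hat\lambda)$ be given by Lemma 4.1(a) for $(\hat K,\hat p)$. Let $\hat G$ be the stage value over $\hat K$ with future cost $\hat h$. Put $\nu_i'=E_{\omega\sim\hat p}\,\delta_{s_i+\omega}-\delta_{b_i}$. Since $(a_i,y_i,\gamma_i)\in\hat K$,

$$\hat\lambda+\hat h(s_i)=\hat G(b_i)+\langle\hat G,\nu_i'\rangle\le G_{F_i}(b_i)-F_i(y_i)+\hat h(y_i)+\langle\hat G,\nu_i'\rangle.$$

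Summing gives

$$N\hat\lambda\le\sum_i\big[G_{F_i}(b_i)-F_i(s_i)\big]+\sum_i\langle\hat h-F_i,\delta_{y_i}-\delta_{s_i}\rangle+\sum_i\langle\hat G,\nu_i'\rangle.$$

We bound the first sum by (9), the second by Lemma 4.5, and the third by Remark 4.6. The last two bounds are uniform over $\mathcal F$, so they apply although $\hat h$ and $\hat G$ depend on all rounds. ∎

**Theorem 5.3** *Assume (A1)–(A4), and let $N=2^J\ge2$. The Random-Pool Algorithm uses $N$ samples of $p$ and at most $(2\log N+2)N$ stage solves. Its other work consists of $N^C$ elementary operations and linear programs of size $N^C$. For every $n$ and every initial state in $S$, its policy has expected cost over $n$ periods at most*

$$n\lambda+Cn\epsilon_N+2d.$$

*The expectation includes the randomness of the algorithm. The same bound holds for the policy that solves $[\mathbf{AP}(b,\hat F)]$ over all of $K$.*

**Proof:** Put $\Delta=\sup_{F\in\mathcal F}|\langle F,p-\hat p\rangle|$. Remark 4.6 gives $E\Delta\le C\epsilon_N$. Replacing $p$ by $\hat p$ changes any of our Bellman operators by at most $\Delta$. Lemma 4.1(b), applied to the function $h$ of the problem $(K,\hat p)$, then gives $\lambda(K,\hat p)\le\lambda+\Delta$.

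Under either policy, at state $s$, the conditional expectation of the period cost plus $\hat F(y)$ is at most

$$\hat F(s)+\lambda(\hat K,\hat p)+\Delta+C/N.$$

Sum over the periods and apply Lemma 5.2. The oscillation of $\hat F$ on $S$ is at most $2d$. The work bound follows from Lemmas 4.1(d) and 4.5 and the size of $\Gamma$. ∎

**Theorem 5.4** *Under (A1)–(A4), for every $d\ge1$ and without knowledge of $p$, the random-pool controller has regret at most*

$$C\,T^{\max\{1/2,\,1-2/d\}}\log^3T.$$

**Proof:** By Theorem 5.3, the expected cost of any initial part of epoch $J+1$, for $J\ge1$, exceeds $\lambda$ times its length by at most $CJ^32^{(1-\kappa)J}$. Sum over $2^J\le T$ and use Lemma 4.1(a). ∎

**Theorem 5.5** *Fix $d$ and $M\ge1$. There is a constant $c_*>0$ such that, for all sufficiently large $T$, the following hold for every controller making at most $M$ stage solves per period.*

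*(a) If $p$ is unknown, some instance satisfying (A1)–(A4) gives regret at least $c_*\sqrt T$.*

*(b) If $d\ge3$, some such instance gives regret at least $c_*T^{1-2/d}$, even when $p$ is known.*

**Proof:** (a) Use only the first coordinate. Take $a=\gamma=0$ and $y\in[-1,1]$. Let $\omega\in\{-1,1\}$ have mean $\pm\epsilon$, where $\epsilon=(8T)^{-1/2}$. The cost in period $t+1$ is $1+\omega_{t+1}y_t$. By Pinsker's inequality, the two laws of the observations have total variation distance at most $1/2$. The two regrets therefore sum to

$$\epsilon\sum_{t<T}(2+E_+y_t-E_-y_t)\ge\epsilon(T-1).$$

(b) We hide small perturbations in a quadratic cost. Each good decision will depend on more of them than the controller can inspect.

*The instances.* Fix a smooth function $\chi$, supported in $(-\frac14,\frac14)^d$, with $\chi(v)=v_1$ on $[-\frac18,\frac18]^d$. Let $C_\chi\ge1$ bound the norms of its gradient and Hessian. Put

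$$c_1=8^{-d-1},\qquad m=\lceil2M/c_1\rceil,\qquad\theta=1/(24mC_\chi).$$

Choose $\delta$ between $\theta T^{-1/d}/4$ and $\theta T^{-1/d}/2$, with $1/\delta$ a multiple of $m$. A *cell* is a cube of side $\delta$ centered in $\delta\mathbb Z^d$. Its *core* is the concentric cube of side $\delta/4$. Give the cells independent uniform signs $\sigma_z$, and set

$$\beta(b)=\alpha\delta^2\sum_z\sigma_z\chi(b/\delta-z).$$

Here $\alpha>0$ is a small constant with $\xi:=2C_\chi\alpha\le1$.

Each of the $2m$ outcomes $(j/m)e_1$, $j=\pm1,\dots,\pm m$, has probability $1/(4m)$. The remaining probability is uniform on a sufficiently fine symmetric grid in $S$. Thus $E\omega=0$. Define

$$\psi(b,y)=\big[\tfrac12|b|^2+\beta(b)\big]+\big[\tfrac12|b|^2-|y|^2+2|y-\theta b|^2\big].$$

Both brackets are convex, and the first has Hessian between $\frac12I$ and $\frac32I$. Replace each by the maximum of its tangents on a fine grid. We obtain a polyhedral $\tilde\psi$ within $1/T$ of $\psi$ on $R\times S$. By the Hessian bounds, we can also ensure that tangents of the first bracket active at $b$ come from points within $\delta/8$ of $b$. Let

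$$K=\{(a,y,\gamma):\ a\in R,\ y\in S,\ c_0\tilde\psi(a,y)\le\gamma\le1\},$$

where $c_0=c_0(d)>0$ makes the values and partial derivatives of $c_0\tilde\psi$ at most $1/2$ in absolute value.

The penalty makes $a=b$ in every optimal solution. The least period cost of choosing $y$ is therefore $c_0\tilde\psi(b,y)$. Near $b$, this function depends only on the sign of the cell containing $b$. The same is true of the sets of optimal triples and multipliers. With ties broken by a fixed rule on these sets, a stage solve reveals at most one sign.

*The cost of a policy.* Put $b_t=y_{t-1}+\omega_t$ and $u_t=y_t-\theta b_t$. Define $b_1^0=\omega_1$ and $b^0_{t+1}=\theta b_t^0+\omega_{t+1}$. Then

$$b_t-b_t^0=\sum_{r<t}\theta^{t-1-r}u_r,\qquad\sum_t|b_t-b_t^0|^2\le4\sum_t|u_t|^2.$$

For fixed signs, let

$$g_t=E\Big[\sum_{r=t+1}^T\theta^{r-t-1}\nabla\beta(b_r^0)\ \Big|\ \omega_1,\dots,\omega_t\Big].$$

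This vector is linear in the signs and does not depend on the policy. It satisfies $|g_t|\le\xi\delta$.

The terms $|b_t|^2-|y_t|^2$ telescope in expectation, because $E|b_t|^2=E|y_{t-1}|^2+E|\omega|^2$. Expanding $\beta(b_t)$ about $b_t^0$, we find that every nonanticipative policy satisfies

$$\Big|E\sum_t\tilde\psi(b_t,y_t)-\Lambda_\sigma-E\sum_t\big(2|u_t|^2+g_t\cdot u_t\big)\Big|\le\xi\,E\sum_t|u_t|^2+C,\tag{10}$$

where $\Lambda_\sigma$ does not depend on the policy.

From now on, average over the signs as well. A policy that knows them can take $u_t=-g_t/4$, which keeps $y_t$ in $S$. By (10),

$$EV_T/c_0\le E\Lambda_\sigma-\big(\tfrac18-\tfrac{\xi}{16}\big)\sum_tE|g_t|^2+C.$$

Let $\mathcal G$ be generated by all outcomes, the controller's internal randomness, and the signs of the at most $MT$ cells it queries. Its decisions are $\mathcal G$-measurable. Given $\mathcal G$, the other signs remain independent and uniform. With $\bar g_t=E[g_t\mid\mathcal G]$,

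$$(2-\xi)|u_t|^2+\bar g_t\cdot u_t\ge-\tfrac{1+\xi}{8}|\bar g_t|^2.$$

Using (10) again, the average regret divided by $c_0$ is at least

$$\frac18\sum_tE|g_t-\bar g_t|^2-\xi^3\delta^2T-C.\tag{11}$$

*The unqueried signs.* Call $t<T$ *fresh* if $\theta b_t^0$ lies in the core of a cell containing no earlier $\theta b_r^0$. Given the past, with probability $1/2$ this point is drawn uniformly from a fine grid in a cube of side $2\theta$. That cube contains at least $(\theta/\delta)^d\ge2T$ whole cells. The cores of its unvisited cells occupy at least a fraction $8^{-d}/2$ of it. Hence $t$ is fresh with probability at least $c_1$.

For fresh $t$, consider the $2m$ cells containing the points $\theta b_t^0+(j/m)e_1$. These cells are distinct over all such pairs $(t,j)$, because $4\theta+\delta<1/m$.

Consider the coefficient in $g_t$ of the sign of one of these cells. The outcome $(j/m)e_1$ in period $t+1$ contributes $\alpha\delta e_1/(4m)$. The grid outcomes of that period hit the cell with probability at most $\theta$, so they contribute at most $\theta C_\chi\alpha\delta$ in norm. Later periods contribute at most $2\theta C_\chi\alpha\delta$. The coefficient therefore has norm at least $\alpha\delta/(8m)$.

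The conditional variance of $g_t$ is the sum of the squared norms of the coefficients of the unqueried signs. Consequently,

$$\sum_tE|g_t-\bar g_t|^2\ge\Big(\frac{\alpha\delta}{8m}\Big)^2\big(2mc_1(T-1)-MT\big)\ge\Big(\frac{\alpha\delta}{8m}\Big)^2T.$$

Choose $\alpha$, depending only on $d$ and $M$, so small that $\xi^3\le\alpha^2/(1024m^2)$. Then (11) is at least $\alpha^2\delta^2T/(1024m^2)-C$. Since $\delta\ge\theta T^{-1/d}/4$ and $d\ge3$, some choice of signs proves (b). ∎

## 6 Conclusions

For stationary problems with penalized linking constraints, one stage solve per period is enough to approach the optimal average cost. A small change to CUPPS achieves this using only the problems that arise in operation. Simulated right-hand sides and dual pools of random size give the optimal regret exponent $\max\{1/2,1-2/d\}$, for all $d$ when the distribution is unknown and for $d\ge4$ when it is known.

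Three questions remain. We have not determined the exponent for a known distribution when $d\le3$. We do not know whether the optimal exponent can be reached by a controller that must implement every solution it computes. Finally, the forecaster of Lemma 4.5 is polynomial for fixed $d$ but very large, and practical use of the second algorithm would require a smaller one.

## References

[1] S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal approximate polytope membership. *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[2] A.G. Barto, S.J. Bradtke, and S.P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

[3] E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[4] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27:1865–1895, 1999.

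[5] Z.-L. Chen and W.B. Powell. Convergent cutting-plane and partial-sampling algorithm for multistage stochastic linear programs with recourse. *Journal of Optimization Theory and Applications*, 102:497–524, 1999.

[6] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *Conference on Learning Theory*, 2018.

[7] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[8] Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *Advances in Neural Information Processing Systems*, 2019.

[9] Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *International Conference on Machine Learning*, 2020.

[10] C. Ju and G. Lan. Dual dynamic programming for stochastic programs over an infinite horizon. arXiv:2303.02024, 2023.

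[11] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[12] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[13] M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[14] A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Operations Research Letters*, 36:450–455, 2008.

[15] C.-H. Rhee and P.W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

[16] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] A. Shapiro and L. Ding. Periodical multistage stochastic programs. *SIAM Journal on Optimization*, 30:2083–2102, 2020.

[18] S. Zhang and X.A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
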